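\documentclass{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{harris}{Harris' theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\h}{\boldsymbol{h}}
\newcommand{\Kh}{\boldsymbol{K}_{\boldsymbol{h}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[The Bernstein inequality for preaveraged observations]
{A short proof of the Bernstein inequality for preaveraged observations of a
multidimensional diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Maillet and Szymanski estimate the invariant density of a diffusion from noisy
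high-frequency data by applying a kernel to block averages. We give a short
proof of their main theorem, which is a Bernstein inequality involving the
asymptotic variance, together with an anisotropic bound on that variance.
Beyond elementary analysis and stochastic calculus, we use only Harris' ergodic
theorem. The proof removes the short-window condition and improves the
dependence on the block length. We also derive the bias of the estimator from a
pathwise change of variables, and obtain its convergence rates.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting}
Let $X$ be a stationary solution in $\R^d$ of
\begin{equation}\label{eq:sde}
\mathrm dX_t=b(X_t)\,\mathrm dt+\mathrm dW_t,
\end{equation}
with invariant density $\mu$. The data are
\begin{equation}\label{eq:obs}
Y_i=X_{i\Delta_n}+\tau_n\xi_i,\qquad 0\le i\le n,
\end{equation}
where the $\xi_i$ are independent standard Gaussian vectors, independent of
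$(X_0,W)$. To estimate $\mu(x)$, Maillet and Szymanski \cite{MS} average the
data over blocks of $p$ observations, apply a kernel estimator to the averages,
and correct its bias. The resulting rates are polynomial even if $\tau_n$ is
constant.

Theorem~1 of \cite{MS}, whose numbering we follow in its revised version,
controls the fluctuations of this kernel estimator. It gives a Bernstein
inequality whose Gaussian term is the asymptotic variance, and it bounds that
variance. Both statements are uniform in the drift and explicit in the block
length $\delta=p\Delta_n$. Our aim is to prove them directly.

\subsection{Motivation and related work}
The proof in \cite{MS} has two parts. For the variance, Gaussian bounds are
established for the conditional densities of the block averages. This uses the
heat kernel estimates of \cite{MPZ}, a Girsanov density evaluated at an
anticipating point, and time reversal, and it requires $p^2\Delta_n$ to be
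small. For concentration, the averages are lifted to a Markov chain on
$\R^{2d}$, as in \cite{GG}. The regeneration times of this chain are estimated
uniformly in $\delta$ and inserted into Lema\'nczyk's inequality \cite{Lem},
which itself rests on Nummelin splitting and on tail bounds for randomly
stopped one-dependent sums.

Short proofs of other Bernstein inequalities for Markov chains are known.
Huang and Li \cite{HL} bound the moment generating function recursively, and
Zhu \cite{Zhu} sharpens their result by resolvent estimates. Both assume a gap
condition in $L^2$, and their Gaussian terms involve norms of the observable
in place of the asymptotic variance. We know of no other proof of the theorem
of \cite{MS}.

The tools used below have precedents. The martingale approximation goes back
to Gordin \cite{Gor}; the Poisson equation is used for deviation bounds in
\cite{GO,DMNSS}. Our recursion on exponential moments is in the spirit of
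\cite{HL}, and drift conditions for normalized Feynman--Kac measures are
familiar in filtering \cite{Whi}. Estimating a density by inverting a
perturbation of a Gaussian vector is a known device; see for instance
\cite{BCP}. Splitting a covariance sum according to the lag, and integrating
only some coordinates at each lag, follows Amorino and Gloter \cite{AG1,AG2}.
Rescaling and parity are classical in small-time expansions \cite{Wat}. The
estimators, their tuning and the form of the results are those of \cite{MS}.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Variance without heat kernels.} Once everything except one
Brownian increment is frozen, a block average is a bi-Lipschitz function of
that increment. This consequence of Gronwall's lemma supplies all the density
bounds we need.

\item \textbf{Concentration without regeneration.} Over $N$ blocks, the
process forgets its past up to an error $1/N$ in about $\delta^{-1}\log N$
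steps. A sufficiently small exponential tilt changes probabilities over this
many steps by a factor at most $2$. Hence the martingale increments have
roughly at most twice their stationary variance under the tilt, which is
enough for a Bernstein inequality.

\item \textbf{A stronger statement.} The factor $\delta^{-2}$ in the linear
term becomes $\delta^{-1}$, and no condition on $p^2\Delta_n$ remains. We use
neither a Poincar\'e inequality nor a hypothesis on the time-reversed drift.

\item \textbf{Bias from a fixed point.} The path with a prescribed average
solves a contracting integral equation. Iterating this equation expands the
density of a block average in powers of $\delta$, and the convergence rates
follow.
\end{itemize}
Two logarithmic factors in the statements of \cite{MS} need a correction in
boundary cases; see Remarks~\ref{rem:compare} and~\ref{rem:d2}.

\subsection{Organization of the paper}
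The assumptions are listed in Section~\ref{sec:model}, and the properties of
the diffusion and its block averages in Section~\ref{sec:hidden}.
Section~\ref{sec:estimation} states the main theorem and compares it with
\cite{MS}. Section~\ref{sec:rates} gives the rates, and
Section~\ref{sec:remarks} discusses the scope of the results. The proof of the
main theorem occupies Appendices~\ref{app:hidden} and~\ref{app:main}. The
remaining appendices concern only the bias and the rates.

\section{Statistical and probabilistic framework}\label{sec:model}

\subsection{The diffusion model}
\begin{assumption}\label{ass:drift}
There are $b_0,b_1,b_2,b_3>0$ such that $|b(0)|\le b_0$, the drift $b$ is
$b_1$-Lipschitz, and $b(y)\cdot y\le -b_2|y|+b_3$ for all $y\in\R^d$.
\end{assumption}

This assumption is in force throughout. The next one is used only for the bias.

\begin{assumption}\label{ass:smooth}
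For some $2\le\beta\le\alpha_1\le\dots\le\alpha_d$, the functions $b$ and $\mu$
are locally of class $\mathcal C^{\beta-1}$ and $\mathcal C^{\beta}$
respectively. For each $i$, the derivatives $\partial_i^k\mu$,
$0\le k\le\lfloor\alpha_i\rfloor$, are bounded by a constant $\mathcal L_i$, and
the last of them is $(\alpha_i-\lfloor\alpha_i\rfloor)$-H\"older in the $i$-th
variable with constant $\mathcal L_i$.
\end{assumption}

Every drift in the class $\Sigma(\mathfrak b)$ of \cite{MS} satisfies both
assumptions.

\subsection{The statistical model}
In \eqref{eq:obs} we assume $0\le\tau_n\le\tau^*$, and we put $T_n=n\Delta_n$.
Fix an arbitrary $\delta_0>0$. For an integer $p\ge1$ with
$p\Delta_n\le\delta_0$, set
\[
\delta=p\Delta_n,\qquad N=\lfloor n/p\rfloor,\qquad
\overline Y_k=\frac1p\sum_{\ell=0}^{p-1}Y_{kp+\ell},\qquad
s_k=k\delta+(p-1)\Delta_n .
\]
Thus $s_k$ is the last sampling time of block $k$. We extend \eqref{eq:obs} to
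all $i\ge0$, so that $\overline Y_k$ is defined for all $k\ge0$.

\subsection{Notation}
The symbols $\PP$ and $\E$ refer to the stationary process, and $\E_y$ to the
process started at $y$. We write $P_t\varphi(y)=\E_y\varphi(X_t)$,
$\mu(\varphi)=\int\varphi\,\mathrm d\mu$ and
$\mathcal F_s=\sigma(X_0,W_u:u\le s)$. The Markov property will be used in the
following form. Given $\mathcal F_{k\delta}$ and $(\xi_i)_{i<kp}$, the sequence
$(X_{(k+j)\delta},\overline Y_{k+j})_{j\ge0}$ has the law of
$(X_{j\delta},\overline Y_j)_{j\ge0}$ started at $X_{k\delta}$.

The letter $C$ denotes constants depending only on $d,b_0,\dots,b_3,\delta_0$,
and $C_K$ denotes constants that may also depend on the kernel $K$ introduced
below. Under Assumption~\ref{ass:smooth}, a point $x$ is fixed, and $\lesssim$
allows further dependence on $x$, $\tau^*$, $\beta$, the $\alpha_i$ and
$\mathcal L_i$, the orders of the bias corrections, and the
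$\mathcal C^{\beta-1}$ and $\mathcal C^\beta$ norms of $b$ and $\mu$ on the ball
of radius $2$ around $x$. No constant depends on $n$, $p$ or the bandwidth.

\section{Probabilistic structure of the block averages}\label{sec:hidden}

\subsection{Freezing a Brownian bridge}
Let $t_*=1\wedge(3b_1)^{-1}$. For an interval $[s,s+t]$ with $0<t\le t_*$, put
\[
G=W_{s+t}-W_s,\qquad B_u=W_{s+u}-W_s-\frac ut\,G\quad(0\le u\le t),\qquad
\mathcal G=\mathcal F_s\vee\sigma(B)\vee\sigma(\xi_i:i\ge0).
\]
Then $G\sim\mathcal N(0,tI_d)$ is independent of $\mathcal G$. For $z\in\R^d$,
let $X^z$ be the $\mathcal G$-measurable solution of
\[
X^z_u=X_s+\int_0^ub(X^z_v)\,\mathrm dv+B_u+\frac ut\,z,\qquad0\le u\le t.
\]
By uniqueness, $X_{s+u}=X^G_u$.

\begin{lemma}\label{lem:bridge}
For $0\le u\le t$, the map $z\mapsto X^z_u-\frac ut z$ is
$\frac u{2t}$-Lipschitz.
\end{lemma}

\subsection{Ergodicity and conditional densities}
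Lemma~\ref{lem:bridge} bounds densities from below and from above. The lower
bound leads to the following standard estimate, with
$V(y)=\exp\big(b_2\sqrt{1+|y|^2}\big)$.

\begin{proposition}\label{prop:erg}
The diffusion has a unique invariant law $\mu$, and $\mu(V)\le C$. There is
$\lambda>0$, depending only on $d,b_0,\dots,b_3$, such that for all $t\ge0$ and
all measurable $\varphi$ with $|\varphi|\le V$,
\begin{align}
P_tV&\le e^{-\lambda t}V+C(t\wedge1),\label{eq:drift}\\
|P_t\varphi-\mu(\varphi)|&\le Ce^{-\lambda t}V.\label{eq:mix}
\end{align}
\end{proposition}

The upper bound applies to any group of coordinates of a block average. For
$I\subset\{1,\dots,d\}$ we write $z_I=(z_i)_{i\in I}$.

\begin{proposition}\label{prop:density}
Let $k\ge1$ and $t=k\delta\wedge t_*$, and let $G,\mathcal G$ be associated with
the interval $[s_k-t,s_k]$. For every $I$ and every measurable
$\varphi:\R^I\to[0,\infty)$,
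\[
\E\big[\varphi\big((\overline Y_k)_I\big)\,e^{2b_2|G|}\,\big|\,\mathcal G\big]
\le C\,t^{-|I|/2}\,\|\varphi\|_1 .
\]
The same holds under every $\E_y$. For $I=\emptyset$, the function $\varphi$ is
a constant and $\|\varphi\|_1=\varphi$.
\end{proposition}

\subsection{Invariant density of a block average}
\begin{proposition}\label{prop:expansion}
Under Assumption~\ref{ass:smooth}, for $\delta\le t_*$ the average
$p^{-1}\sum_{\ell<p}X_{\ell\delta/p}$ has a density
$\mu_{p,\delta}\le(3/2)^d\|\mu\|_\infty$. There are functions $c_{p,j}$, not
depending on $\delta$, such that
\[
\Big|\mu_{p,\delta}(y)-\mu(y)-\sum_{1\le j<\beta/2}c_{p,j}(y)\,\delta^j\Big|
\lesssim\delta^{\beta/2}\qquad\text{for }|y-x|\le1 .
\]
\end{proposition}

\section{Estimation of the invariant measure}\label{sec:estimation}

\subsection{Construction of the estimator}
We recall the estimators of \cite{MS}. Let $K:\R\to\R$ be bounded and
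integrable, with integral $1$. For $\h\in(0,1]^d$ and $x\in\R^d$, put
\[
\Kh(y)=\prod_{i=1}^d\frac1{h_i}K\Big(\frac{y_i}{h_i}\Big),\qquad
F_k=\Kh(x-\overline Y_k),\qquad
\widehat\nu(x)=\frac1N\sum_{k=0}^{N-1}F_k .
\]
The main theorem concerns $\widehat\nu$. For the bias corrections, fix integers
$l\ge\alpha_d$ and $l'\ge\beta/2-1$. Assume that
$\int|y|^l|K(y)|\,\mathrm dy<\infty$ and that the moments of $K$ of orders
$1,\dots,l-1$ vanish. With $\zeta\sim\mathcal N(0,1)$, define weights $a_i$ and
$u_j$ by
\[
\sum_{i=0}^{l'}a_iz^i=\prod_{j=1}^{l'}\frac{2^j-z}{2^j-1},\qquad\qquad
\sum_{j=0}^lu_j\,\E(j-\zeta)^k=\mathbf 1_{\{k=0\}}\quad(0\le k\le l).
\]
The polynomial $t\mapsto\E(t-\zeta)^k$ is monic of degree $k$, so row
operations reduce the second system to an invertible Vandermonde system. Let
$\widehat\nu^{(i)}$ be the estimator $\widehat\nu$ computed from the subsample
$(Y_{2^ij})_j$. For $n\ge2^{l'}p$, set
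\[
\widehat\mu(x)=\sum_{\gamma\in\{0,\dots,l\}^d}u_{\gamma_1}\cdots u_{\gamma_d}
\sum_{i=0}^{l'}a_i\,\widehat\nu^{(i)}\Big(x+\frac{\tau_n}{\sqrt p}\,\gamma\Big).
\]
When $p=1$ no extrapolation is needed, and $l'$ is replaced by $0$.

\subsection{Properties of the estimator}
Write
\[
\sigma^2=\Var F_0+2\sum_{k\ge1}\Cov(F_0,F_k),\qquad H=\prod_{i=1}^dh_i,\qquad
\rho(t)=\prod_{i=1}^d\frac1{h_i\vee\sqrt t},\qquad
J(\h)=\int_0^1\rho(t)\,\mathrm dt .
\]

\begin{theorem}[Bernstein inequality]\label{th:main}
Suppose that Assumption~\ref{ass:drift} holds and that $\delta\le\delta_0$. For
all $x\in\R^d$ and $\h\in(0,1]^d$,
\begin{equation}\label{eq:variance}
\sigma^2\le\Var F_0+2\sum_{k\ge1}|\Cov(F_0,F_k)|
\le C_K\Big(\frac1H+\frac{J(\h)}\delta\Big).
\end{equation}
If $N\ge2$, then for all $\varepsilon>0$,
\begin{equation}\label{eq:bernstein}
\PP\big(|\widehat\nu(x)-\E\widehat\nu(x)|>\varepsilon\big)
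\le C\exp\Big(-\frac{N\varepsilon^2}
{16\sigma^2+C\delta^{-1}\varepsilon\|\Kh\|_\infty\log N}\Big).
\end{equation}
\end{theorem}

The integral $J$ covers all the anisotropic cases at once:
\begin{equation}\label{eq:J}
J(\h)\le
\begin{cases}
2&\text{if }d=1,\\
\big(1+|\log(h_1h_2)|\big)\prod_{i\ge3}h_i^{-1}&\text{if }d\ge2,\\
3\,(h_1\cdots h_j)^{2/j}H^{-1}&\text{if }3\le j\le d,\\
4\,(h_2h_3)^{-1/2}\prod_{i\ge4}h_i^{-1}&\text{if }d\ge3.
\end{cases}
\end{equation}
To see this, bound the product of the first $1$, $2$, $j$ or $3$ factors of
$\rho(t)$ respectively by
\[
t^{-1/2},\qquad(h_1h_2\vee t)^{-1},\qquad(h_1\cdots h_j\vee t^{j/2})^{-1},
\qquad t^{-1/2}(h_2h_3\vee t)^{-1},
\]
bound each other factor by $h_i^{-1}$, and integrate.

\begin{remark}[Comparison with Theorem~1 of \cite{MS}]\label{rem:compare}
In \cite{MS}, our $N,\delta,\delta_0,\sigma^2$ are called
$n_p,h_p,h_0,\mathbb V_\nu$. The inequality there has $32$ in place of $16$ and
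$\delta^{-2}$ in place of $\delta^{-1}$, so it follows from
\eqref{eq:bernstein}. The variance bound there is a constant times
$H^{-1}+\delta^{-1}J_0$, where
\[
J_0=\begin{cases}
|\log H|&\text{if }d=1,\\
|\log H|+|\log\delta|&\text{if }d=2,\\
|\log H|\prod_{i\ge3}h_i^{-1}&\text{if }d\ge3,\ \alpha_2<\alpha_3,\\
|\log H|+(h_1\cdots h_{k_0})^{2/k_0}H^{-1}
  &\text{if }d\ge3,\ \alpha_1=\alpha_2=\alpha_3,\\
|\log H|+(h_2h_3)^{-1/2}\prod_{i\ge4}h_i^{-1}
  &\text{if }d\ge3,\ \alpha_1<\alpha_2=\alpha_3,
\end{cases}
\]
and $k_0$ is the multiplicity of $\alpha_1$. Each line follows from
\eqref{eq:variance} and \eqref{eq:J}; for $d=2$, use also
$\delta^{-1}\le e+\delta^{-1}|\log\delta|$. In the first and third lines,
$|\log H|$ has to be read as $1+|\log H|$, which only affects the constant when
$H\le1/2$. Without this reading, these two lines fail at $\h=(1,\dots,1)$.
Indeed, take $b(y)=-y$, $p=1$ and $\tau_n=0$. Every $\Cov(F_0,F_k)$ is
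nonnegative by reversibility and tends to $\Var F_0>0$ as $\Delta_n\to0$. Thus
$\sigma^2\to\infty$, whereas $H^{-1}+\delta^{-1}J_0=1$.
\end{remark}

\begin{proposition}[Bias]\label{prop:bias}
Under Assumption~\ref{ass:smooth}, for $\delta\le1$ and $\h\in(0,1]^d$,
\[
|\E\widehat\mu(x)-\mu(x)|\lesssim\delta^{\beta/2}\mathbf 1_{\{p\ge2\}}
+\Big(\frac{\tau_n}{\sqrt p}\Big)^{\alpha_1}+\sum_{i=1}^dh_i^{\alpha_i}.
\]
\end{proposition}

\section{Upper bounds and hyper-parameter choice}\label{sec:rates}

Let $\Delta_n\to0$ and $T_n\to\infty$. Put $A=\sum_{i\ge1}(2\alpha_i)^{-1}$ and
$A_3=\sum_{i\ge3}(2\alpha_i)^{-1}$, so that $A_3=0$ if $d\le2$. Let $L_n=1$ if
$d\ge3$ and $\alpha_2=\alpha_3$, and $L_n=\log T_n$ otherwise. Define
\[
v_n=\Big(\frac{L_n}{T_n}\Big)^{\frac1{1+A_3}},\qquad
r_n=\begin{cases}1/T_n&\text{if }d\le2,\\ v_n&\text{if }d\ge3,\end{cases}\qquad
w_n=L_nr_n^{A-A_3},\qquad
e_n=\tau_n^{2\alpha_1}\wedge(\tau_n^2\Delta_n)^{\frac{\alpha_1\beta}{\alpha_1+\beta}}.
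\]
Here $v_n$ and $w_n$ are the rate $v_n^{HF}$ and the threshold $w_n^{HF}$ of
\cite{MS}. With $\h(r)=(r^{1/(2\alpha_i)})_{i\le d}$, the tuning of \cite{MS} is
\[
p=\Big\lceil(\tau_n^{2\alpha_1}\Delta_n^{-\beta})^{\frac1{\alpha_1+\beta}}\Big\rceil\vee1,
\qquad
\h=\begin{cases}\h(r_n)&\text{if }p\Delta_n\le w_n,\\
\h\big((p/n)^{1/(1+A)}\big)&\text{if }p\Delta_n\ge w_n.\end{cases}
\]

\begin{proposition}[Rates]\label{prop:rates}
Under Assumption~\ref{ass:smooth}, with this tuning and for $n$ large,
\[
\E|\widehat\mu(x)-\mu(x)|^2\lesssim
\begin{cases}
e_n+v_n&\text{if }p\Delta_n\le w_n,\\
\tau_n^{2\alpha_1}+n^{-1/(1+A)}+v_n\mathbf 1_{\{d=2\}}
 &\text{if }p\Delta_n\ge w_n\text{ and }\tau_n^{2\alpha_1}\le\Delta_n^\beta,\\
(\tau_n^2\Delta_n)^{\frac{\alpha_1\beta}{\alpha_1+\beta}}
 &\text{if }p\Delta_n\ge w_n\text{ and }\tau_n^{2\alpha_1}\ge\Delta_n^\beta.
\end{cases}
\]
\end{proposition}

\begin{remark}\label{rem:d2}
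These are the rates of \cite[Propositions~7--10]{MS}, except for the term
$v_n\mathbf 1_{\{d=2\}}$. That term matters only in the window
$w_n\le\Delta_n\le w_n(\log T_n)^A$, and it cannot be dropped. Take $d=2$,
$\alpha_1=\alpha_2$, $b(y)=-y$, $\tau_n=0$, $x=0$ and $\Delta_n=2w_n$, so that
$h_1^2=h_2^2=o(\Delta_n)$. For $t=k\Delta_n\in(0,1]$, the Gaussian density $q_t$
of $(X_0,X_t)$ gives $\E F_0F_k=q_t(0,0)(1+O(h_1^2/t))$, with
$q_t(0,0)\asymp1/t$. Since $\E F_0$ is bounded and all covariances are
nonnegative, the variance is at least of order $\log T_n/T_n$. On the other
hand, $n^{-1/(1+A)}\asymp(\log T_n)^{1/(1+A)}/T_n$.
\end{remark}

\section{Concluding remarks}\label{sec:remarks}

\subsection*{The noise}
The law of $\xi_0$ plays no role in Appendices~\ref{app:hidden}
and~\ref{app:main}. Theorem~\ref{th:main} therefore holds, with the same
constants, for any i.i.d.\ noise independent of $(X_0,W)$.

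\subsection*{Uniformity and adaptation}
Theorem~\ref{th:main} is uniform in $x$ and over all drifts satisfying
Assumption~\ref{ass:drift}. The constants in Propositions~\ref{prop:bias}
and~\ref{prop:rates} depend on $x$ and on local norms of $b$ and $\mu$. The
expansion \cite[Proposition~2]{MS} is local in the same way, and we do not
claim the additional uniformity of the bias stated in
\cite[Proposition~5]{MS}. The application of the Bernstein inequality to
bandwidth selection is in \cite[Section~5.2]{MS} and is not revisited here.

\appendix

\section{Proofs of Lemma~\ref{lem:bridge} and of
Propositions~\ref{prop:erg} and~\ref{prop:density}}\label{app:hidden}

\subsection{Proof of Lemma~\ref{lem:bridge}}
Gronwall's lemma gives $|X^z_v-X^{z'}_v|\le\frac vt e^{b_1v}|z-z'|$. Hence
\[
\Big|X^z_u-X^{z'}_u-\frac ut(z-z')\Big|
\le b_1\int_0^u|X^z_v-X^{z'}_v|\,\mathrm dv
\le\frac ut\,(e^{b_1u}-1)\,|z-z'|,
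\]
and $e^{b_1u}-1\le e^{1/3}-1<1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:erg}}
We use the following version of a classical result
\cite[Theorems~1.2, 1.3 and~3.2]{HM}.

\begin{harris}
Let $P$ be a Markov kernel and let $V\ge1$ satisfy $PV\le\gamma V+L$, with
$0<\gamma<1$ and $L>0$. Suppose that $P(y,\cdot)\ge a\nu$ whenever $V(y)\le R$,
where $\nu$ is a probability measure, $0<a<1$ and $R>2L/(1-\gamma)$. Then $P$
has a unique invariant law $\mu$, it satisfies $\mu(V)\le L/(1-\gamma)$, and
$|P^k\varphi-\mu(\varphi)|\le C'\bar\gamma^kV$ for all $k\ge0$ and
$|\varphi|\le V$. The constants $C'$ and $\bar\gamma<1$ depend only on
$\gamma,L,a,R$.
\end{harris}

By Assumption~\ref{ass:drift},
\[
b\cdot\nabla V+\tfrac12\Delta V
\le\Big(-\frac{b_2^2}2+\frac{b_2(b_2+b_3+d/2)}{\sqrt{1+|y|^2}}\Big)V
\le-\frac{b_2^2}4\,V+C .
\]
It\^o's formula, localization and Fatou's lemma give \eqref{eq:drift} for every
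$\lambda\le b_2^2/4$.

For the minorization, fix $R$, let $X_0=y$ with $V(y)\le R$, and apply
Lemma~\ref{lem:bridge} on $[0,t_*]$. The map $\Psi(z)=X^z_{t_*}$ differs from
the identity by a $\frac12$-Lipschitz map. It is therefore a
$\frac32$-Lipschitz bijection with $|z|\le2|\Psi(z)-\Psi(0)|$. On the event
$\{\sup|B|\le1\}$, which has positive probability, Gronwall's lemma gives
$|\Psi(0)|\le(|y|+b_0+1)e^{b_1}$. On this event, the preimage of a Borel subset
$E$ of the unit ball lies in a fixed ball and has Lebesgue measure at least
$(2/3)^d|E|$. Since $X_{t_*}=\Psi(G)$ and $G$ is independent of $B$, we get
$P_{t_*}(y,E)\ge c_R|E|$, where $c_R>0$ depends only on $R,d,b_0,b_1,b_2$.

Thus Harris' theorem applies to $P_{t_*}$. Each $\mu P_t$ is invariant for
$P_{t_*}$, so it equals $\mu$. This proves \eqref{eq:mix} at multiples of $t_*$,
after decreasing $\lambda$. For the other times, apply $P_u$ with $0\le u<t_*$
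and use $P_uV\le CV$. \qed

\subsection{Proof of Proposition~\ref{prop:density}}
The sampling times of block $k$ are $s_k-j\Delta_n$, $0\le j<p$. The value of
$X$ at such a time is $X^G_{t-j\Delta_n}$ if $j\Delta_n<t$, and is
$\mathcal G$-measurable otherwise. By Lemma~\ref{lem:bridge},
$\overline Y_k=\Psi(G)$ for a $\mathcal G$-measurable map $\Psi$ such that
$z\mapsto\Psi(z)-mz$ is $\frac m2$-Lipschitz, where
\[
m=\frac1p\sum_{j=0}^{p-1}\Big(1-\frac{j\Delta_n}t\Big)_+
\ge\int_0^1\Big(1-\frac{v\delta}t\Big)_+\mathrm dv
\ge\frac12\Big(1\wedge\frac{t_*}{\delta_0}\Big).
\]
For fixed $z_{I^c}$, the map $z_I\mapsto\Psi(z)_I$ is then a bijection of $\R^I$
with a $\frac2m$-Lipschitz inverse. Hence
\[
\int\varphi(\Psi(z)_I)\,\mathrm dz_I\le(2/m)^{|I|}\|\varphi\|_1 .
\]
Since $2b_2|z|\le|z|^2/(4t)+4b_2^2$, the density of $G$ multiplied by
$e^{2b_2|z|}$ is at most $Ct^{-d/2}\exp(-|z_{I^c}|^2/(4t))$. Integrating first in
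$z_I$ and then in $z_{I^c}$ gives the result. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\subsection{Proof of the variance bound}
Let $k\ge1$ and $t=k\delta\wedge t_*$, and take $I=\{i:h_i\le\sqrt t\}$. Bound
the factors of $|F_k|$ with $i\notin I$ by $\|K\|_\infty/h_i$, and apply
Proposition~\ref{prop:density} to the others. Under $\E$ and under every $\E_y$,
this gives
\begin{equation}\label{eq:cond}
\E\big[|F_k|e^{2b_2|G|}\,\big|\,\mathcal G\big]\le C_K\,\rho(k\delta\wedge t_*).
\end{equation}

First take $k=k_*:=\lceil t_*/\delta\rceil$, for which the right-hand side is at
most $C_K$. The function $\log V$ is $b_2$-Lipschitz, so Lemma~\ref{lem:bridge}
gives
\[
e^{-2b_2|G|}\,V(X^0_{t_*})\le V(X_{s_k})\le e^{2b_2|G|}\,V(X^0_{t_*}).
\]
The first inequality and independence yield
$\E V(X^0_{t_*})\le\mu(V)/\E e^{-2b_2|G|}\le C$. The second inequality,
\eqref{eq:cond} and stationarity then yield
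\begin{equation}\label{eq:weighted}
\E|F_0|\le\E\big[|F_0|V(X_{s_0})\big]\le C_K .
\end{equation}
In particular $\Var F_0\le\|\Kh\|_\infty\E|F_0|\le C_K/H$.

For $1\le k\le k_*$, the variable $F_0$ is $\mathcal G$-measurable because
$s_k-t\ge s_0$. Since $\rho\ge1$ on $(0,1]$, \eqref{eq:cond} and
\eqref{eq:weighted} give
\[
|\Cov(F_0,F_k)|\le C_K\,\rho(k\delta\wedge t_*).
\]
For $k>k_*$, let $\phi(y)=\E_yF_{k_*}$. This function is bounded by $C_K$, by
\eqref{eq:cond}, and $\mu(\phi)=\E F_0$. The Markov property, \eqref{eq:mix} and
\eqref{eq:weighted} give
\[
|\Cov(F_0,F_k)|
=\big|\E\big[F_0\,\big(P_{(k-k_*)\delta-s_0}\phi-\mu(\phi)\big)(X_{s_0})\big]\big|
\le C_Ke^{-\lambda k\delta},
\]
where we used $k_*\delta+s_0\le1+2\delta_0$. As $\rho$ is nonincreasing, the
lags $1\le k<k_*$ contribute at most $C_KJ(\h)/\delta$. The lags $k\ge k_*$
contribute at most $C_K/\delta$, and $J(\h)\ge1$. This proves
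\eqref{eq:variance}. \qed

\subsection{Proof of the Bernstein inequality}
Let $\theta\in\R$, $f_k=\theta(F_k-\E F_0)$ and $S_k=f_0+\dots+f_{k-1}$. Then
$|f_k|\le\eta:=2|\theta|\|\Kh\|_\infty$. We shall prove that
\begin{equation}\label{eq:mgf}
\E e^{S_N}\le Ce^{4N\theta^2\sigma^2}\qquad\text{whenever}\qquad
\eta\le\frac{\kappa\delta}{\log N}.
\end{equation}
Here $\kappa\in(0,1]$ is a small constant depending only on
$d,b_0,\dots,b_3,\delta_0$. The constants $C$ in Steps 1 to 3 do not depend on
$\kappa$.

\medskip\noindent\textit{Step 1: martingale approximation.}
By \eqref{eq:mix} applied to $y\mapsto\E_yf_0$, we have
$|\E_yf_k|\le\eta\min(1,CV(y)e^{-\lambda k\delta})$. Summing over $k$, the
function $g(y)=\sum_{k\ge0}\E_yf_k$ satisfies
\begin{equation}\label{eq:g}
|g|\le\frac{C\eta}\delta\log V\le C\kappa\,\frac{\log V}{\log N}.
\end{equation}
Put $D=f_0+g(X_\delta)-g(X_0)$. By the Markov property, $\E_yD=0$ for all $y$.
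Therefore, by stationarity,
\[
\E D^2=\E\big(f_0+g(X_\delta)\big)^2-\E g(X_0)^2
=\E f_0^2+2\,\E f_0g(X_\delta)=\theta^2\sigma^2 .
\]
We claim that the nonnegative function $\psi(y)=e^{g(y)}\E_y[e^D-1-D]$ satisfies
\begin{equation}\label{eq:psi}
\psi\le CV,\qquad\mu(\psi)\le\theta^2\sigma^2+C/N.
\end{equation}
Let $U=V(X_0)+V(X_\delta)$ and $Q=e^{|g(X_0)|+|D|}$. For $\kappa$ small,
\eqref{eq:g} gives $Q\le U^{1/(3\log N)}\le U^{1/2}$. Moreover,
\[
e^{g(X_0)}(e^D-1-D)\le Q\min(1,D^2/2).
\]
Thus $\psi(y)\le\E_yU\le CV(y)$. If $U\le N^2$ then $Q\le e^{2/3}<2$, and
otherwise $Q\le U/N$. So the last display is at most $D^2+U/N$, and
\eqref{eq:psi} follows.

\medskip\noindent\textit{Step 2: the tilted laws.}
Define probability measures by
$\pi_k(\varphi)=\E[e^{S_k}\varphi(X_{k\delta})]/\E e^{S_k}$, so that $\pi_0=\mu$.
Removing the last $j$ terms of $S_k$ from the numerator and the denominator
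gives
\begin{equation}\label{eq:untilt}
\pi_k(\varphi)\le e^{2j\eta}\,\pi_{k-j}(P_{j\delta}\varphi),
\qquad\varphi\ge0,\quad0\le j\le k .
\end{equation}
Let $j_*=\lceil\log N/(\lambda\delta)\rceil$. For $\kappa$ small we have
$2\eta\le\lambda\delta/2$ and $e^{2j_*\eta}\le2$. With $j=1$,
\eqref{eq:untilt} and \eqref{eq:drift} give
$\pi_k(V)\le e^{-\lambda\delta/2}\pi_{k-1}(V)+C\delta$. Hence
\begin{equation}\label{eq:piV}
\sup_k\pi_k(V)\le C.
\end{equation}
Now take $j=k\wedge j_*$ and $\varphi=\psi$. If $k\le j_*$, then
$\pi_{k-j}(P_{j\delta}\psi)=\mu(\psi)$. Otherwise
$\pi_{k-j}(P_{j\delta}\psi)\le\mu(\psi)+C/N$, by \eqref{eq:mix}, \eqref{eq:psi}
and \eqref{eq:piV}. In both cases,
\begin{equation}\label{eq:pipsi}
\pi_k(\psi)\le2\theta^2\sigma^2+C/N .
\end{equation}

\medskip\noindent\textit{Step 3: the recursion.}
Let $M_k=\E e^{S_k+g(X_{k\delta})}$, so that $M_0\le\E U\le C$. By \eqref{eq:g}
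and \eqref{eq:piV}, $\pi_k(|g|)\le C\kappa$. For $\kappa$ small, Jensen's
inequality therefore gives
\[
M_k=\pi_k(e^g)\,\E e^{S_k}\ge\tfrac12\,\E e^{S_k}.
\]
The Markov property, the identity $\E_yD=0$ and \eqref{eq:pipsi} now yield
\[
M_{k+1}-M_k=\E\big[e^{S_k}\psi(X_{k\delta})\big]=\pi_k(\psi)\,\E e^{S_k}
\le\big(4\theta^2\sigma^2+C/N\big)M_k .
\]
Thus $\E e^{S_N}\le2M_N\le Ce^{4N\theta^2\sigma^2}$, which is \eqref{eq:mgf}.

\medskip\noindent\textit{Step 4: conclusion.}
Let $R=2\|\Kh\|_\infty\log N/(\kappa\delta)$ and
$\theta=\varepsilon/(8\sigma^2+R\varepsilon)$. Then \eqref{eq:mgf} applies to
$\pm\theta$, and $4\theta\sigma^2\le\varepsilon/2$. By Markov's inequality,
\[
\PP\big(|\widehat\nu(x)-\E\widehat\nu(x)|>\varepsilon\big)
\le Ce^{-N\theta\varepsilon+4N\theta^2\sigma^2}
\le C\exp\Big(-\frac{N\varepsilon^2}{16\sigma^2+2R\varepsilon}\Big).
\]
This proves \eqref{eq:bernstein}. \qed

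\section{Proofs of Propositions~\ref{prop:expansion} and~\ref{prop:bias}}

\subsection{Proof of Proposition~\ref{prop:expansion}}
\textit{Step 1: a formula for the density.}
For a continuous path $w$ on $[0,1]$, with supremum norm $\|w\|$, put
\[
\overline w=\frac1p\sum_{\ell<p}w_{\ell/p},\qquad
(\mathcal Iw)_s=\frac1p\sum_{\ell<p}\int_{\ell/p}^sw_u\,\mathrm du .
\]
Then $\|\mathcal Iw\|\le\|w\|$ and $\overline{\mathcal Iw}=0$. For $y\in\R^d$ and
real $\epsilon$ with $\epsilon^2\le t_*$, consider the equation
\begin{equation}\label{eq:Z}
Z=y+\epsilon(W-\overline W)+\epsilon^2\,\mathcal I\big(b(Z)\big).
\end{equation}
Its right-hand side is a $\frac13$-contraction in $Z$, so it has a unique
continuous solution. By the implicit function theorem, $Z$ is $\mathcal C^1$ in
$y$, and its Jacobian matrix $Z'$ satisfies
\begin{equation}\label{eq:Zprime}
Z'=I_d+\epsilon^2\,\mathcal I\big(\nabla b(Z)Z'\big).
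\end{equation}
Hence $\|Z'-I_d\|\le\frac12$, and $y\mapsto Z_0$ is a diffeomorphism of $\R^d$
with $0<\det Z'_0\le(3/2)^d$.

By \eqref{eq:Z}, we have $\overline Z=y$ and
$Z_s=Z_0+\epsilon W_s+\epsilon^2\int_0^sb(Z_u)\,\mathrm du$. The latter is
\eqref{eq:sde} with time rescaled by $\epsilon^2$. So, given $W$, the map that
sends the starting point to the average is the inverse of $y\mapsto Z_0$.
Drawing the starting point from $\mu$, independently of $W$, and changing
variables, we obtain
\begin{equation}\label{eq:formula}
\mu_{p,\epsilon^2}(y)=\E\big[\mu(Z_0)\det Z'_0\big]\le(3/2)^d\|\mu\|_\infty .
\end{equation}

\medskip\noindent\textit{Step 2: expansion in $\epsilon$.}
Let $|y-x|\le1$. Say that a random quantity \emph{expands to order} $r\ge0$ if
it can be written
\[
\sum_{0\le j<r}\Theta_j\epsilon^j+|\epsilon|^r\Theta(\epsilon),
\]
where the $\Theta_j$ do not depend on $\epsilon$, and
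$|\Theta_j|+|\Theta(\epsilon)|\lesssim(1+\|W\|)^c$ for some $c$, uniformly in
$\epsilon,y,p$ and the time $s$. This property passes to lower orders and is
preserved by sums, products and $\mathcal I$. Multiplication by $\epsilon^2$
raises the order by $2$.

Let $(\varphi,q)$ be one of $(\mu,\beta)$, $(b,\beta-1)$ and
$(\nabla b,\beta-2)$. Let $\mathcal T$ consist of the terms of degree less than
$q$ in the Taylor expansion of $\varphi$ at $y$. Then
$|\varphi(y+z)-\mathcal T(z)|\lesssim|z|^q$ for all $z$. For $|z|\le1$ this is
Taylor's formula, and for $|z|>1$ it holds because $\mu$ and $\nabla b$ are
bounded. Also, \eqref{eq:Z} gives $\|Z-y\|\lesssim|\epsilon|(1+\|W\|)$.
Consequently, if $Z$ expands to order $r$, then $\varphi(Z)$ expands to order
$r\wedge q$.

Both $Z$ and $Z'$ expand to order $0$. Equation \eqref{eq:Z} improves the order
of $Z$ from $r$ to $(r+2)\wedge(\beta+1)$, so $Z$ expands to order $\beta$.
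Equation \eqref{eq:Zprime} then improves the order of $Z'$ from $r$ to
$(r+2)\wedge\beta$, so $Z'$ expands to order $\beta$ too. Hence so does
$\mu(Z_0)\det Z'_0$, and we may take expectations term by term. The expectation
in \eqref{eq:formula} equals $\mu(y)$ at $\epsilon=0$. It is even in $\epsilon$,
because $W$ and $-W$ have the same law. The odd coefficients therefore vanish,
and we conclude by setting $\delta=\epsilon^2$. \qed

\subsection{Proof of Proposition~\ref{prop:bias}}
By \eqref{eq:weighted} with $\delta_0=2^{l'}$, we have
$|\E\widehat\mu(x)|\lesssim1$. For $p\ge2$ we may thus assume
$2^{l'}\delta\le t_*$. Put $\widetilde\mu=\sum_ia_i\mu_{p,2^i\delta}$ if $p\ge2$,
and $\widetilde\mu=\mu$ if $p=1$. By construction, $\sum_ia_i=1$ and
$\sum_ia_i2^{ij}=0$ for $1\le j\le l'$. Proposition~\ref{prop:expansion}
therefore gives, for all $z\in\R^d$,
\begin{equation}\label{eq:rich}
|\widetilde\mu-\mu|(x+z)
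\lesssim\delta^{\beta/2}\mathbf 1_{\{p\ge2\}}+\mathbf 1_{\{|z|>1\}}
\lesssim\delta^{\beta/2}\mathbf 1_{\{p\ge2\}}+\sum_i|z_i|^{\alpha_i}.
\end{equation}
Let $\bar\tau=\tau_n/\sqrt p$. Let $\Gamma_i$ be the image of the signed measure
$\big(\sum_ju_j\,\mathcal N(j,1)\big)\otimes K(w)\,\mathrm dw$ under
$(v,w)\mapsto\bar\tau v-h_iw$, and let
$\Gamma=\Gamma_1\otimes\dots\otimes\Gamma_d$. The averaged noise has law
$\mathcal N(0,\bar\tau^2I_d)$, so
\[
\E\widehat\mu(x)=\int\widetilde\mu(x+z)\,\Gamma(\mathrm dz).
\]
Each $\Gamma_i$ has mass $1$, total variation $\lesssim1$, and vanishing moments
of orders $1,\dots,l-1$. Since $\bar\tau\le\tau^*$, it also satisfies
$\int|z_i|^{\alpha_i}\,\mathrm d|\Gamma_i|\lesssim\bar\tau^{\alpha_1}+h_i^{\alpha_i}$.
By \eqref{eq:rich}, replacing $\widetilde\mu$ by $\mu$ costs no more than the
announced bound.

Finally, write $\mu(x+z)-\mu(x)$ as a sum of $d$ increments, changing one
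coordinate at a time. By Assumption~\ref{ass:smooth}, the $i$-th increment is a
polynomial in $z_i$ of degree less than $\alpha_i$, with bounded coefficients
and no constant term, plus a remainder at most $\mathcal L_i|z_i|^{\alpha_i}$.
The polynomial integrates to zero against $\Gamma_i$, and the result
follows. \qed

\section{Proof of Proposition~\ref{prop:rates}}

If $\tau_n^{2\alpha_1}\le\Delta_n^\beta$, then $p=1$ and
$e_n=\tau_n^{2\alpha_1}$. If $\tau_n^{2\alpha_1}\ge\Delta_n^\beta$, then
\[
\delta^\beta\asymp(\tau_n^2/p)^{\alpha_1}\asymp
e_n=(\tau_n^2\Delta_n)^{\frac{\alpha_1\beta}{\alpha_1+\beta}}.
\]
In both cases $\delta\to0$ and $n/p=T_n/\delta\to\infty$. The estimator
$\widehat\mu$ is a fixed finite linear combination of estimators of the form
$\widehat\nu$, each with a number of blocks of order $T_n/\delta$ and a block
length of order $\delta$. For $\h=\h(r)$ with $0<r\le1$ we have $H=r^A$, so
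\eqref{eq:variance} and Proposition~\ref{prop:bias} give
\begin{equation}\label{eq:risk}
\E|\widehat\mu(x)-\mu(x)|^2\lesssim
e_n+r+\frac{\delta}{T_nr^A}+\frac{J(\h(r))}{T_n}.
\end{equation}
Take $n$ so large that $r_n\le v_n\le1\le L_n$. The definitions give
$w_n/(T_nr_n^A)=L_n/(T_nr_n^{A_3})=v_n$. By \eqref{eq:J}, whose last line we use
when $\alpha_2=\alpha_3$, and by monotonicity,
\begin{equation}\label{eq:Jr}
\frac{J(\h(r))}{T_n}\le\frac{J(\h(r_n))}{T_n}\lesssim\frac{L_n}{T_nr_n^{A_3}}=v_n
\qquad\text{for }r_n\le r\le1 .
\end{equation}
If $\delta\le w_n$, the choice $r=r_n$ in \eqref{eq:risk} gives the first bound.

Suppose now that $\delta\ge w_n$, and let $r=(\delta/T_n)^{1/(1+A)}$. Then
\[
r^{1+A}=\frac{\delta}{w_n}\,v_nr_n^A,\qquad\text{so that}\qquad
r_n\le r\le\frac\delta{w_n}\,v_n .
\]
The third term of \eqref{eq:risk} equals $r$, and \eqref{eq:Jr} applies to the
last one. That last term is also $\lesssim r_n\le r$ when $d\ge3$, because
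$v_n=r_n$, and when $d=1$, because $J\le2$. This gives the second bound.

For the third bound, $\beta\le\alpha_1$ implies $\beta(A-A_3)\le1$, and hence
$w_n^\beta\ge L_nr_n\ge v_n$. Therefore
\[
r\vee v_n\le\frac\delta{w_n}\,v_n
\le\Big(\frac\delta{w_n}\Big)^\beta w_n^\beta=\delta^\beta,
\]
and $\delta^\beta\asymp e_n$ when $\tau_n^{2\alpha_1}\ge\Delta_n^\beta$. \qed

\end{document}
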